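# On the limits of Lagrange interpolation for optimization over the standard simplex

Claude

*Autonomous unpublished manuscript*

**Abstract**

De Klerk, Den Hertog and Elabwabi obtained a PTAS for minimizing a function over the standard simplex by interpolating it on the regular grid. Roughly, they require the $k$th derivatives in Euclidean unit directions to be at most $k!R^{-k}$, with $R=4\sqrt2$. We show that this method works for every $R>R_*=0.3716\ldots$ and can fail for every $R<R_*$. In fact, uniformly in the dimension, the worst-case exponential rate of the interpolation error is that of Runge's example on a single edge.

This is no longer true if the bounds are imposed on partial derivatives. In that setting we find the exact dimension-free error constant. We also construct a Runge phenomenon caused by the dimension alone: for $0.526\le R<8/9$, interpolation converges in every fixed dimension, but the worst error over all dimensions grows exponentially with the degree.

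**Keywords:** standard simplex, PTAS, multivariate Lagrange interpolation, Runge phenomenon

**AMS classification:** 41A05, 41A63, 90C56, 90C60.

## 1 Introduction

This paper concerns the problem

$$\underline f:=\min\{f(x): x\in\Delta_m\},\qquad \Delta_m:=\Big\{x\in\mathbb R^m:\ \sum_j x_j=1,\ x\ge0\Big\},$$

and one derivative free approach to it: interpolate $f$ on a regular grid, and minimize the interpolant. De Klerk, Den Hertog and Elabwabi [8] proved an approximation guarantee for this method when the derivatives of $f$ grow slowly enough. They point out that their function class is dictated by an error bound involving the Lebesgue constant of the grid. We determine how far the bound and the class can be improved.

### 1.1 Approximating minima by interpolation

Let $\bar f$ be the maximum of $f$ on $\Delta_m$. A *polynomial time approximation scheme* (PTAS) computes, for each fixed $\epsilon\in(0,1]$, a point $x\in\Delta_m$ with
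$$f(x)-\underline f\le\epsilon(\bar f-\underline f),$$
in time polynomial in $m$ and the bit size of $f$. In statements about running time we assume, as in [8], that $f$ can be evaluated in polynomial time. For polynomials of fixed degree, searching a sufficiently fine regular grid is a PTAS (De Klerk, Laurent and Parrilo [9]).

Let $I(m,n)$ be the set of $\alpha\in\mathbb N_0^m$ with $\sum_j\alpha_j=n$. The Lagrange interpolant of degree $n$ on the grid $\Delta(m,n):=\frac1nI(m,n)$ is

$$L_nf(x)=\sum_{\alpha\in I(m,n)}\binom{nx}{\alpha}f\Big(\frac\alpha n\Big),\qquad\text{where }\binom z\alpha:=\prod_j\binom{z_j}{\alpha_j}.$$

### 1.2 Known results

Bos [5] bounded the Lebesgue constant of $\Delta(m,n)$ by $\binom{2n-1}{n}$. From this, Corollary 5.1 of [8] derives (in the notation of §1.3)

$$\|f-L_nf\|_\infty\le\frac{(\sqrt2)^{n+1}}{(n+1)!}\binom{2n-1}{n}\|D^{n+1}f\|. \tag{1.1}$$

Up to a power of $n$, the constant is $(4\sqrt2e/n)^n$.

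In fixed dimension the Lebesgue constant is $2^{n+o(n)}$ (Bloom [3]). The general convergence theorem for nodes with subexponential Lebesgue constants [4] therefore does not apply. Remainder formulae for multivariate interpolation are given in [7, 13, 14].

On an interval, the analyticity needed for convergence has been known since Runge [12]. We are not aware of an earlier sharp version of his result for simplices.

### 1.3 New results

#### Notation

Throughout, $m,n\ge2$. We write $e_j$ for the unit vectors, $\|\cdot\|$ for the Euclidean norm, $\|\cdot\|_\infty$ for the supremum norm on $\Delta_m$, and $[t^N]$ for the coefficient of $t^N$. A vector is *tangent* if its coordinates sum to zero. Put

$$\|D^kf\|:=\sup\{|D_h^kf(x)|:\ x\in\Delta_m,\ h\in\mathbb R^m\text{ tangent},\ \|h\|=1\}.$$

In [8] all unit directions are allowed. Our results hold for that semi-norm as well, because it is larger, and the two agree on the functions of $x_1-x_2$ used for the lower bounds. By a theorem of Banach [2],

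$$|D^kf(x)[h_1,\dots,h_k]|\le\|D^kf\|\prod_l\|h_l\|\quad\text{for real tangent }h_1,\dots,h_k. \tag{1.2}$$

For functions on the solid simplex $T_m:=\{x\ge0:\sum_jx_j\le1\}$ we also use
$$|f|_k:=\max_{\beta\in I(m,k)}\ \max_{x\in T_m}|\partial^\beta f(x)|.$$

#### Three function classes

For $R,L>0$ and an integer $\bar k\ge1$, define

$$\begin{aligned}
\mathcal A_m(R)&:=\{f\in C^\infty(\Delta_m):\ \|D^kf\|\le k!R^{-k}\ \ \forall k\ge0\},\\
\mathcal B_m(R)&:=\{f\in C^\infty(T_m):\ |f|_k\le k!R^{-k}\ \ \forall k\ge0\},\\
\mathcal F_m(R,L,\bar k)&:=\Big\{f\in C^\infty(\Delta_m):\ \|D^{k+1}f\|\le2\pi L\Big(\frac k{eR}\Big)^kk^2(\bar f-\underline f)\ \ \forall k\ge\bar k\Big\}.
\end{aligned}$$

The class (1.7) of [8] corresponds to $\mathcal F_m(4\sqrt2,L,\bar k)$. Let $A_n(m,R)$ and $B_n(m,R)$ be the suprema of $\|f-L_nf\|_\infty$ over $\mathcal A_m(R)$ and $\mathcal B_m(R)$.

#### Main result

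The function

$$q(R):=\frac{2}{\sqrt{1+2R^2}}\exp\Big(-\sqrt2R\arctan\frac1{\sqrt2R}\Big)$$

decreases strictly from $2$ to $0$, and equals $1$ at $R_*=0.3716\ldots$. We prove the following.

1. Uniformly in $m$, the best constant in (1.1) is $(\sqrt2/n)^ne^{o(n)}$, and $A_n(m,R)^{1/n}\to q(R)$ (Theorems 4.1 and 4.3).
2. The method of [8] gives a PTAS on $\mathcal F_m(R,L,\bar k)$ if $R>R_*$. If $R<R_*$ and $L$ is large enough, the minimizers of the interpolants can approach the *maximizers* of $f$ (Theorem 5.1).
3. With $|f|_{n+1}$ in place of $\|D^{n+1}f\|$, the best constant valid for all $m$ is exactly $\binom{2n}{n+1}n^{-n-1}$ (Theorem 6.1).
4. For every fixed $m$, $B_n(m,R)\to0$ if $R>\sqrt2R_*=0.5255\ldots$. Nevertheless $\sup_mB_n(m,R)\to\infty$ if $R<8/9$ (Theorem 6.2).

The lower bounds in the first two items come from classical univariate examples. The work lies in showing that no dimension produces anything worse. The lower bounds in the last two items need unbounded dimension.

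## 2 Lagrange interpolation on an edge

The facts in this section are classical (cf. [12]). We derive them in the form needed later.

On the edge $x=ue_1+(1-u)e_2$, $0\le u\le1$, the polynomial $L_nf$ is the univariate interpolant at the points $u=k/n$. Put

$$\omega_n(\zeta):=\prod_{k=0}^n\Big(\zeta-\frac kn\Big),\qquad U(\zeta):=\int_0^1\log|\zeta-t|\,dt.$$

By convergence of Riemann sums, $|\omega_n|^{1/n}\to e^U$ uniformly on compact subsets of $\mathbb C\setminus[0,1]$.

The polynomial $\omega_n$ has opposite signs on $J_1:=[\frac1{4n},\frac3{4n}]$ and $J_2:=[\frac5{4n},\frac7{4n}]$. Estimating factor by factor gives

$$|\omega_n(u)|\ge\frac{(n-2)!}{64\,n^{n+1}}=e^{-n+o(n)}\qquad(u\in J_1\cup J_2). \tag{2.3}$$

For $u<1$ and $k=\lfloor nu\rfloor$ one has $|\omega_n(u)|\le(k+1)!(n-k)!\,n^{-n-1}$. Since $\binom Nj\ge2^{\min(j,N-j)}$, it follows for $\delta>0$ that

$$|\omega_n(u)|\le2^{-\delta n}e^{-n+o(n)}\qquad(\delta\le u\le1-\delta). \tag{2.4}$$

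**Lemma 2.1 (Runge's example)** *The function*
$$f_R(x):=-\frac{R^2}{R^2+(x_1-x_2)^2/2}$$
*belongs to $\mathcal A_m(R)$ and to $\mathcal B_m(\sqrt2R)$. For large $n$, the error $f_R-L_nf_R$ has opposite signs on $J_1$ and $J_2$, and its modulus there is at least $q(R)^ne^{-o(n)}$. For $\delta\le u\le1-\delta$ its modulus is at most $2^{-\delta n}q(R)^ne^{o(n)}$.*

**Proof.** The derivative bounds follow from $f_R=-\operatorname{Re}\frac{R}{R+\mathrm i(x_1-x_2)/\sqrt2}$.

With $\rho=R/\sqrt2$ and $v=u-\frac12$, one has $f_R=-\rho^2/(\rho^2+v^2)$ on the edge. Let $\psi(v)$ be $\omega_n(\frac12+v)$ for odd $n$, and $v\,\omega_n(\frac12+v)$ for even $n$. This is an even polynomial of degree at most $n+2$. Hence $f_R\cdot(1-\psi(v)/\psi(\mathrm i\rho))$ is a polynomial of degree at most $n$. It agrees with $f_R$ at the nodes, so
$$f_R-L_nf_R=f_R\,\psi(v)/\psi(\mathrm i\rho).$$
Direct integration gives

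$$\exp\big(-1-U(\tfrac12+\mathrm i\rho)\big)=q(\sqrt2\rho). \tag{2.5}$$

The claims now follow from (2.3) and (2.4). □

Call $Q\subset\mathbb C$ *admissible* if it is compact and convex and has $[0,1]$ in its interior. For such $Q$, let
$$q_Q:=\exp\Big(-1-\min_{\partial Q}U\Big).$$
Let $Q_\rho$ be the set of points at distance at most $\rho$ from $[0,1]$.

**Lemma 2.2** *If $Q$ is admissible, then*
$$|e^b-e^{b'}|\le q_Q\max_{\zeta\in Q}\big|e^{\zeta b+(1-\zeta)b'}\big|\qquad\forall\, b,b'\in\mathbb C.$$
*Moreover, $q_{Q_\rho}=q(\sqrt2\rho)$.*

**Proof.** The residue theorem gives
$$(e^b-e^{b'})^N=\frac{N!}{N^N}\,\frac1{2\pi\mathrm i}\oint_{\partial Q}\frac{e^{N(\zeta b+(1-\zeta)b')}}{\omega_N(\zeta)}\,d\zeta.$$
Take $N$th roots and let $N\to\infty$.

For the second claim, the derivative of $u\mapsto U(u\pm\mathrm i\rho)$ is $\log|u+\mathrm i\rho|-\log|u-1+\mathrm i\rho|$, which has the sign of $u-\frac12$. On the right semicircle of $\partial Q_\rho$ one has $|\zeta-t|\ge|1+\mathrm i\rho-t|$ for all $t\in[0,1]$, and the left semicircle is symmetric. So the minimum of $U$ on $\partial Q_\rho$ is attained at $\frac12+\mathrm i\rho$, and (2.5) applies. □

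## 3 A remainder formula on the simplex

We now express the interpolation error through finite differences of order $n$, sorted by the number of coordinates they involve.

Put $a_j:=e_j$ for $1\le j\le m$. Fix an auxiliary point $a_0\in\mathbb R^m$, and let $v_j:=a_j-a_0$. Functions in this section may be complex valued, and are assumed to have the required continuous derivatives on $\operatorname{conv}\{a_0,\dots,a_m\}$.

A form $P=\sum_\alpha P_\alpha w^\alpha$ of degree $n$ in the variables $w_0,\dots,w_m$ acts on a function $g$ by
$$P[g]:=\sum_\alpha P_\alpha\, g\Big(\frac1n\sum_{j=0}^m\alpha_ja_j\Big).$$
We call $P=\prod_{l=1}^n(w_{i_l}-w_{j_l})$ a *difference product*. For such $P$, the fundamental theorem of calculus gives

$$P[g]=n^{-n}\int_{[0,1]^n}D^ng\Big(\frac1n\sum_l\big(\sigma_la_{i_l}+(1-\sigma_l)a_{j_l}\big)\Big)[a_{i_1}-a_{j_1},\dots,a_{i_n}-a_{j_n}]\,d\sigma. \tag{3.6}$$

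For $z\in\mathbb R^m$, define
$$G_z:=\sum_{\alpha\in I(m,n)}\binom z\alpha w^\alpha=[t^n]\prod_{j=1}^m(1+tw_j)^{z_j}.$$

The first step is to contract the grid towards $x$, as is done in the multipoint Taylor formula [7, 14].

**Lemma 3.1** *Let $x\in\Delta_m$ and $g_{i,\tau}(u):=(D_{v_i}f)((1-\tau)x+\tau u)$. Then*
$$f(x)-L_nf(x)=\sum_{i=1}^mx_i\int_0^1G_{nx-e_i}[g_{i,\tau}]\,d\tau.$$

**Proof.** Let $y=nx$ and $\phi(\tau)=\sum_\alpha\binom y\alpha f((1-\tau)x+\tau\alpha/n)$. Then $\phi(0)=f(x)$ and $\phi(1)=L_nf(x)$. We have
$$x-\frac\alpha n=\frac1n\sum_i(y_i-\alpha_i)v_i,\qquad (y_i-\alpha_i)\binom y\alpha=y_i\binom{y-e_i}{\alpha}.$$
Therefore $-\phi'(\tau)=\sum_ix_iG_{y-e_i}[g_{i,\tau}]$. □

In the next two lemmas, $N\ge0$ is an integer and the $p_j$ are indeterminates.

**Lemma 3.2** *If $\sum_jc_j=N-1$, then $[t^N]\prod_j(1+tp_j)^{c_j}$ is unchanged when the same quantity $p$ is added to every $p_j$.*

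**Proof.** If $\prod_j(1+tp_j)^{c_j}=\sum_kF_kt^k$, then
$$\prod_j(1+t(p_j+p))^{c_j}=\sum_kF_kt^k(1+tp)^{N-1-k}.$$
The terms with $k<N$ are polynomials in $t$ of degree less than $N$. So the coefficient of $t^N$ is $F_N$. □

The following lemma uses a Dirichlet average in the sense of Carlson [6].

**Lemma 3.3** *Let $c_0,\dots,c_s\ge-2$ have sum $N-1$. Then $[t^N]\prod_{j=0}^s(1+tp_j)^{c_j}$ is a linear combination of products of $N$ differences $p_i-p_j$, with nonnegative coefficients of sum at most $\binom{N+2s+1}{N}$.*

**Proof.** Write $c_j=k_j-b_j$ with $k_j\in\mathbb N_0$ and $0<b_j\le2$. Then $b:=\sum_jb_j$ is an integer, $1\le b\le2s+2$, and $\sum_jk_j=N+b-1$.

Let $\lambda$ be a random probability vector having the Dirichlet distribution with parameters $b_j$. Its moments, in terms of rising factorials, are $\mathbb E\lambda^\alpha=\prod_j(b_j)_{\alpha_j}/(b)_{|\alpha|}$. Put $\bar p=\sum_j\lambda_jp_j$. Comparing coefficients gives
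$$\prod_j(1+tp_j)^{-b_j}=\mathbb E\,(1+t\bar p)^{-b}.$$
Using Lemma 3.2 to subtract $\bar p$, we obtain
$$[t^N]\prod_j(1+tp_j)^{c_j}=\mathbb E\,[t^N](1+t\bar p)^{-b}\prod_j(1+tp_j)^{k_j}=\mathbb E\,[t^N]\prod_j(1+t(p_j-\bar p))^{k_j}.$$
The last coefficient is a sum of $\binom{N+b-1}{N}$ products of $N$ factors. Each factor $p_j-\bar p=\sum_i\lambda_i(p_j-p_i)$ is a convex combination of differences. □

For $S\subseteq\{1,\dots,m\}$, say that a difference product has *type $S$* if it involves only the variables $w_j$ with $j\in S\cup\{0\}$, and has $w_j-w_0$ among its factors for every $j\in S$.

**Theorem 3.1** *Let $x\in\Delta_m$ and $z=nx-e_i$. Then $G_z$ is a linear combination of difference products of types $S$ with $1\le|S|\le n$. For each $s$, the absolute values of the coefficients belonging to all types of size $s$ sum to at most*
$$M_s:=3n\,(5n/s)^{3s}.$$

**Proof.** Put $u_j=w_j-w_0$. Since $\sum_jz_j=n-1$, Lemma 3.2 gives

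$$G_z=[t^n]\prod_j(1+tu_j)^{z_j}=\sum_{1\le|S|\le n}[t^n]\prod_{j\in S}\big((1+tu_j)^{z_j}-1\big). \tag{3.7}$$

As $(1+tu)^c-1=ctu\int_0^1(1+t\sigma u)^{c-1}d\sigma$, the term of a set $S$ of size $s$ equals
$$\prod_{j\in S}z_ju_j\cdot\int_{[0,1]^S}[t^{n-s}]\prod_{j\in S}(1+t\sigma_ju_j)^{z_j-1}\,d\sigma.$$
Apply Lemma 3.3 with $N=n-s$ and
$$p_j=\sigma_ju_j,\quad c_j=z_j-1\ge-2\quad(j\in S),\qquad p_0=0,\quad c_0=n-1-\sum_{j\in S}z_j\ge-1.$$
Each $p_j+w_0$ is a convex combination of $w_j$ and $w_0$. So each difference of two $p$'s is a convex combination of differences of $w$'s with indices in $S\cup\{0\}$. The term of $S$ is thus a combination of difference products of type $S$, with absolute coefficient sum at most $\binom{n+s+1}{2s+1}\prod_{j\in S}|z_j|$.

Finally, $\sum_j|z_j|\le n+1$. Summing over all $S$ of size $s$, and using $k!\ge(k/e)^k$, gives at most
$$\binom{n+s+1}{2s+1}\frac{(n+1)^s}{s!}\le3n\Big(\frac{3en}{2s}\Big)^{2s}\Big(\frac{2en}s\Big)^s\le M_s.\qquad\square$$

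The bound $M_s$ does not depend on $m$, and it is $e^{o(n)}$ when $s=o(n)$. The next section shows that larger types contribute very little when derivatives are measured in the Euclidean norm.

## 4 Error bounds independent of the dimension

In this section $a_0=(1/m,\dots,1/m)$. Then $v_j$ is the orthogonal projection of $e_j$ onto the tangent vectors, so $\|v_j\|\le1$.

### 4.1 Functions with a bounded derivative of order $n+1$

**Lemma 4.1** *If $P$ has type $S$ and $|S|=s\ge1$, then*
$$|P[g]|\le\Big(\frac e{\sqrt s}\Big)^s\Big(\frac{\sqrt2}n\Big)^n\|D^ng\|.$$

**Proof.** In (3.6), $s$ of the directions are the vectors $v_j$ $(j\in S)$. Fix the point of evaluation and the other $n-s$ directions. By (1.2), this leaves a symmetric $s$-linear form $\Phi$ on the tangent vectors, of norm at most $(\sqrt2)^{n-s}\|D^ng\|$.

For independent uniform signs $\chi_j$ and $h=\sum_{j\in S}\chi_jv_j$, the polarization identity reads
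$$s!\,\Phi\big((v_j)_{j\in S}\big)=\mathbb E\Big[\Phi(h,\dots,h)\prod_{j\in S}\chi_j\Big].$$
The vector $h$ is the projection of $\sum_{j\in S}\chi_je_j$, so $\|h\|\le\sqrt s$. It remains to note that $s^{s/2}/s!\le(e/\sqrt s)^s$. □

We will use this lemma together with

$$M_s(e/\sqrt s)^s\le3n\big(340\,n^3s^{-7/2}\big)^s. \tag{4.8}$$

**Theorem 4.1** *Let $E_n(m)$ be the smallest constant such that $\|f-L_nf\|_\infty\le E_n(m)\|D^{n+1}f\|$ for all $f\in C^{n+1}(\Delta_m)$. There is an absolute constant $C$ such that, for all $m,n\ge2$,*
$$\frac1{64n^3}\Big(\frac{\sqrt2}n\Big)^{n+1}\le E_n(m)\le e^{Cn^{6/7}}\Big(\frac{\sqrt2}n\Big)^{n+1}.$$

**Proof.** By (1.2), $\|D^ng_{i,\tau}\|\le\tau^n\|D^{n+1}f\|$. Lemma 3.1, Theorem 3.1 and Lemma 4.1 therefore give
$$E_n(m)\le\frac1{n+1}\Big(\frac{\sqrt2}n\Big)^n\sum_{s=1}^nM_s\Big(\frac e{\sqrt s}\Big)^s.$$
With $a=(340n^3)^{2/7}$, each term of the sum is at most $3n(a/s)^{7s/2}\le3n\,e^{7a/(2e)}$, by (4.8). This proves the upper bound.

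For the lower bound take $f=((x_1-x_2)/\sqrt2)^{n+1}/(n+1)!$. Then $\|D^{n+1}f\|=1$, and the error on the edge is $(\sqrt2)^{n+1}\omega_n(u)/(n+1)!$. Now apply (2.3). □

Theorem 4.1 yields convergence on $\mathcal A_m(R)$ for $R>\sqrt2/e=0.520\ldots$. To reach $R_*$ we pass to the complex domain.

### 4.2 Analytic functions

We need the Cauchy–Leray formula [11, Chapter IV, §3]. Let $\varphi$ be smooth and convex on $\mathbb C^d$, and let $W=\{\varphi<0\}$ be nonempty and bounded. Put $\nu(\zeta)=(\partial\varphi/\partial\zeta_j)_j$. If $g$ is holomorphic near $\overline W$, then

$$g(z)=\int_{\partial W}\frac{g(\zeta)\,d\Lambda(\zeta)}{\big(\nu(\zeta)^T(\zeta-z)\big)^d}\quad(z\in W),\qquad d\Lambda:=\frac{\partial\varphi\wedge(\bar\partial\partial\varphi)^{d-1}}{(2\pi\mathrm i)^d}. \tag{4.9}$$

The complex Hessian $(\varphi_{j\bar k})$ is positive semidefinite, so $\Lambda$ is a nonnegative measure. By Stokes' theorem its mass is $d!\,\pi^{-d}\int_W\det(\varphi_{j\bar k})$.

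For a compact convex set $K$, let $H_K(\xi):=\max_{z\in K}\operatorname{Re}\xi^Tz$. The next lemma is a quantitative form of the Ehrenpreis–Martineau theorem [10]. What matters here is that the loss is only exponential in $d$. Cauchy–Fantappiè kernels are used in a related way for Kergin interpolation in [1].

**Lemma 4.2** *Let $K\subset\mathbb C^d$ be compact and convex, and let $\eta>0$. Let $\mu$ be a finite linear combination of evaluations at points of $K$ such that*
$$|\mu(z\mapsto e^{\xi^Tz})|\le Ae^{H_K(\xi)}\qquad\forall\,\xi\in\mathbb C^d.$$
*If $g$ is holomorphic near the closed $2\eta$-neighbourhood of $K$, and $|g|\le M$ on that neighbourhood, then*
$$|\mu(g)|\le AM\,(2+\eta^{-1}\operatorname{diam}K)^{2d}.$$

**Proof.** The function $\varphi_0=\operatorname{dist}(\cdot,K)^2-3\eta^2$ is convex, with a $2$-Lipschitz gradient. Convolve it with a smooth even probability density supported in the ball of radius $\eta$. The result $\varphi$ is smooth and convex, satisfies $\varphi_0\le\varphi\le\varphi_0+\eta^2$, and has real Hessian at most $2I$. Its complex Hessian is therefore at most $I$.

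The set $W=\{\varphi<0\}$ contains $K$ and lies in the $2\eta$-neighbourhood of $K$. A ball of radius $r$ in $\mathbb C^d$ has volume $\pi^dr^{2d}/d!$, so the mass of $\Lambda$ is at most $(2\eta+\operatorname{diam}K)^{2d}$.

Fix $\zeta\in\partial W$ and write $\nu=\nu(\zeta)$. For $z\in K$, convexity gives $-2\eta^2\ge\varphi(z)\ge2\operatorname{Re}\nu^T(z-\zeta)$. Hence $\operatorname{Re}\nu^T\zeta\ge H_K(\nu)+\eta^2$, and on $K$
$$\big(\nu^T(\zeta-z)\big)^{-d}=\frac1{(d-1)!}\int_0^\infty t^{d-1}e^{-t\nu^T\zeta}e^{t\nu^Tz}\,dt.$$
Applying $\mu$ in the variable $z$ gives a number of modulus at most $A\eta^{-2d}$. Now integrate over $\partial W$ using (4.9). □

Let $\mathcal H_m:=\{z\in\mathbb C^m:\sum_jz_j=1\}$. For admissible $Q$, place a copy of $Q$ on each complexified edge and take the convex hull:
$$K_m(Q):=\operatorname{conv}\{\zeta e_i+(1-\zeta)e_j:\ \zeta\in Q,\ 1\le i,j\le m\}.$$
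This set contains $\Delta_m$, and its diameter is bounded in terms of $Q$ alone.

**Theorem 4.2** *Let $Q$ be admissible and $\eta>0$. There are numbers $\delta_n\to0$, depending only on $Q$ and $\eta$, such that*
$$\|f-L_nf\|_\infty\le(q_Q+\delta_n)^n$$
*for every $m$ and every $f$ that is holomorphic, with $|f|\le1$, on the open Euclidean $4\eta$-neighbourhood of $K_m(Q)$ in $\mathcal H_m$.*

**Proof.** Let $g=g_{i,\tau}$ be as in Lemma 3.1. The $3\eta$-neighbourhood of $K_m(Q)$ is convex and contains $x$. So $g$ is holomorphic there, and Cauchy's estimates give $|g|\le1/\eta$ there and $\|D^ng\|\le n!\,\eta^{-n-1}$.

Let $P=\prod_l(w_{i_l}-w_{j_l})$ have type $S$, with $|S|=s$, and put
$$K:=\operatorname{conv}\{\zeta a_j+(1-\zeta)a_{j'}:\ \zeta\in Q,\ j,j'\in S\cup\{0\}\}.$$
Since $a_0$ is the average of the vertices, $K\subseteq K_m(Q)$. The functional $P$ evaluates only at points of $K$. By Lemma 2.2,
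$$\big|P[z\mapsto e^{\xi^Tz}]\big|=\prod_{l=1}^n\big|e^{\xi^Ta_{i_l}/n}-e^{\xi^Ta_{j_l}/n}\big|\le q_Q^n\,e^{H_K(\xi)}.$$
The complex affine hull of $K$ has dimension at most $s$. Applying Lemma 4.2 in that hull gives
$$|P[g]|\le\eta^{-1}C^sq_Q^n,$$
where $C\ge1$ depends only on $Q$ and $\eta$.

We use this bound for $s\le s_0:=n/\sqrt{\log n}$, and Lemma 4.1 for $s>s_0$. By Lemma 3.1, Theorem 3.1 and $n!\le n^n$,
$$\eta\,\|f-L_nf\|_\infty\le q_Q^n\sum_{1\le s\le s_0}M_sC^s+\Big(\frac{\sqrt2}\eta\Big)^n\sum_{s_0<s\le n}M_s\Big(\frac e{\sqrt s}\Big)^s.$$
The first sum is $e^{o(n)}$, because $s_0/n\to0$ and $t\log(125C/t^3)\to0$ as $t\to0$.

For large $n$ and $s>s_0$ one has $340n^3s^{-7/2}\le n^{-1/3}$. By (4.8), the second sum is then at most $3n^2\exp(-\frac13n\sqrt{\log n})$, which decays faster than any exponential. None of these bounds depends on $m$. □

**Theorem 4.3** *For every $R>0$ one has $A_n(m,R)^{1/n}\to q(R)$ as $n\to\infty$, uniformly in $m\ge2$.*

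**Proof.** The lower bound is Lemma 2.1.

For the upper bound, we first extend $f\in\mathcal A_m(R)$ holomorphically. For a complex tangent vector $h$, let $\|h\|_\pi$ be the infimum of $\sum_l|\zeta_l|\|h_l\|$ over all finite representations $h=\sum_l\zeta_lh_l$ with $\zeta_l\in\mathbb C$ and real tangent $h_l$. This is a norm, and splitting into real and imaginary parts shows $\|h\|_\pi\le\sqrt2\|h\|$.

For $x\in\Delta_m$, (1.2) shows that the series
$$F_x(z)=\sum_{k\ge0}\frac1{k!}D^kf(x)[z-x,\dots,z-x]$$
converges for $\|z-x\|_\pi<R$, with $|F_x(z)|\le(1-\|z-x\|_\pi/R)^{-1}$.

If $z$ lies in these balls for both $x$ and $x'$, it lies in the ball for every $x_t=(1-t)x+tx'$, $0\le t\le1$. The $t$-derivative of the $N$th partial sum of $F_{x_t}(z)$ telescopes to
$$\frac1{N!}D^{N+1}f(x_t)[x'-x,z-x_t,\dots,z-x_t],$$
which tends to zero uniformly in $t$. So $F_x(z)=F_{x'}(z)$, and the series define one holomorphic extension of $f$.

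Now let $0<r<R$ and $Q=Q_{r/\sqrt2}$. Since $\|e_i-e_j\|\le\sqrt2$, each generating point of $K_m(Q)$ is within $\|\cdot\|_\pi$-distance $r$ of $\Delta_m$. By convexity, so is all of $K_m(Q)$. On the Euclidean $\frac12(R-r)$-neighbourhood of $K_m(Q)$, the extension is therefore bounded by $4R/(R-r)$. Theorem 4.2 and Lemma 2.2 give
$$\limsup_{n\to\infty}\ \sup_mA_n(m,R)^{1/n}\le q(r).$$
Let $r\uparrow R$. □

Theorem 4.2 also shows that, boundary cases aside, convergence on a convex domain is decided by the edges.

**Corollary 4.1** *Fix $m$, and let $W\subseteq\mathcal H_m$ be convex and open, with $\Delta_m\subset W$.*

1. *Suppose $W$ contains every point $\zeta e_i+(1-\zeta)e_j$ with $U(\zeta)\le-1$. Then $\|f-L_nf\|_\infty\to0$ geometrically for every $f$ holomorphic on $W$.*
2. *Suppose $W$ omits such a point with $U(\zeta)<-1$. Then $\|f-L_nf\|_\infty\to\infty$ for some $f$ holomorphic on $W$.*

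**Proof.** For the first part, let $Q$ be a small closed neighbourhood of the convex hull of $\{U\le-1\}\supset[0,1]$. Then $q_Q<1$ and $K_m(Q)$ is a compact subset of $W$, so Theorem 4.2 applies.

For the second part, let $z_0$ be the omitted point. Choose $\xi$ with $\operatorname{Re}\xi^T(z-z_0)<0$ on $W$, and let $f(z)=1/\xi^T(z-z_0)$. On the corresponding edge, $f$ is a nonzero multiple of $1/(u-\zeta)$, so the error is $f\,\omega_n(u)/\omega_n(\zeta)$. By (2.3), it grows exponentially. □

## 5 Complexity analysis using the sharp error bound

We can now locate the value of $R$ at which the method of [8] stops working.

**Theorem 5.1**

1. *Let $R>R_*$. There are $C$ and $\theta<1$, depending only on $R,L,\bar k$, such that*
$$\|f-L_nf\|_\infty\le C\theta^n(\bar f-\underline f)$$
*for all $m$, all $f\in\mathcal F_m(R,L,\bar k)$ and all $n\ge\max\{2,\bar k\}$. For such functions that can be evaluated in polynomial time, interpolation of degree $O(\log(2/\epsilon))$ followed by the algorithm of [9] is a PTAS.*
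2. *Let $0<R<R_*$. For $L$ large enough, $f=f_R$ belongs to $\mathcal F_2(R,L,1)$. Let $x^{(n)}$ minimize $L_nf$ over $\Delta_2$, or over any grid $\Delta(2,N)$ with $N\ge2n$. Then*
$$L_nf(x^{(n)})\to-\infty\qquad\text{and}\qquad f(x^{(n)})\to\bar f.$$

**Proof.** For the first part, fix $R'\in(R_*,R)$. Since $(k/e)^k\le k!$, we have
$$\|D^kf\|\le C_1k!\,(R')^{-k}(\bar f-\underline f)\qquad(k>\bar k).$$
Let $p$ be the Taylor polynomial of $f$ of degree $\bar k$ at a point of $\Delta_m$. For $k\le\bar k$, Taylor's theorem and (1.2) give
$$\|D^k(f-p)\|\le(\sqrt2)^{\bar k+1-k}\|D^{\bar k+1}f\|.$$
Thus $f-p\in C_2(\bar f-\underline f)\,\mathcal A_m(R')$, where $C_1$ and $C_2$ do not depend on $m$ or $f$. Since $L_np=p$ on $\Delta_m$ and $q(R')<1$, the error bound follows from Theorem 4.3 for large $n$. The remaining $n$ are covered by Theorem 4.1, after enlarging $C$.

Choose $n$ with $C\theta^n\le\epsilon/4$. For fixed $\epsilon$, the interpolant can be computed in polynomial time, and its range has length at most $\frac32(\bar f-\underline f)$. Minimizing it with relative accuracy $\epsilon/3$ by [9] yields a point $x$ with
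$$f(x)-\underline f\le\Big(\frac\epsilon4+\frac\epsilon2+\frac\epsilon4\Big)(\bar f-\underline f).$$

For the second part, membership follows from Lemma 2.1 and $(k+1)!\le2e\,k^2(k/e)^k$. Each of the sets searched meets both $J_1$ and $J_2$. As $q(R)>1$ and $|f|\le1$, Lemma 2.1 gives
$$L_nf(x^{(n)})\le-q(R)^ne^{-o(n)}.$$
For fixed $\delta>0$ and $\delta\le u\le1-\delta$, the same lemma gives $L_nf\ge-1-2^{-\delta n}q(R)^ne^{o(n)}$. So $x^{(n)}$ approaches the set of vertices of $\Delta_2$, and $f$ attains its maximum at both vertices. □

## 6 Lower bounds for functions with bounded partial derivatives

Lemma 4.1 uses the Euclidean norm in an essential way. If only the partial derivatives are controlled, high dimensions are strictly worse than an edge.

**Theorem 6.1** *Let $E'_n(m)$ be the smallest constant such that $\|f-L_nf\|_\infty\le E'_n(m)|f|_{n+1}$ for all $f\in C^{n+1}(T_m)$. Then*
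$$\sup_mE'_n(m)=\binom{2n}{n+1}n^{-n-1}=\Big(\frac4n\Big)^ne^{o(n)},$$
*whereas $E'_n(m)=(2/n)^ne^{o(n)}$ for each fixed $m$.*

**Proof.** We use §3 with $a_0=0$, and put $y=nx$. By (3.7),
$$G_{y-e_i}=\sum_{\beta\in I(m,n)}\binom{y-e_i}{\beta}\prod_j(w_j-w_0)^{\beta_j}.$$
By (3.6), the product indexed by $\beta$ sends $g_{i,\tau}$ to $(\tau/n)^n$ times an average of values of $\partial^{\beta+e_i}f$ on $T_m$.

For $\alpha=\beta+e_i$ one has $x_i\binom{y-e_i}{\beta}=\frac{\alpha_i}n\binom y\alpha$. Also $\sum_i\alpha_i\int_0^1\tau^nd\tau=1$. Lemma 3.1 thus becomes
$$f(x)-L_nf(x)=n^{-n-1}\sum_{\alpha\in I(m,n+1)}\binom y\alpha\int_{T_m}\partial^\alpha f\,d\mu_\alpha,$$
with probability measures $\mu_\alpha$. The derivatives $\partial^\alpha f$ of a form of degree $n+1$ are constants that can be prescribed freely. Hence
$$E'_n(m)=n^{-n-1}\max_{x\in\Delta_m}\sum_{\alpha\in I(m,n+1)}\Big|\binom{nx}\alpha\Big|.$$

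This sum resembles the Lebesgue function studied by Bos [5]. Since $|\binom{y_j}k|\le[t^k](1-t)^{-y_j}$, it is at most $[t^{n+1}](1-t)^{-n}=\binom{2n}{n+1}$. At the barycentre, for $m>n$, it equals
$$[t^{n+1}]\big(2-(1-t)^{n/m}\big)^m.$$
This tends to $\binom{2n}{n+1}$ as $m\to\infty$, because the function tends to $(1-t)^{-n}$ uniformly near $t=0$.

For fixed $m$, (3.6) gives $|P[g_{i,\tau}]|\le(2/n)^n|f|_{n+1}$ for every difference product $P$. In Theorem 3.1 only $s\le m$ occurs, and $\sum_{s\le m}M_s$ is polynomial in $n$. The matching lower bound comes from $f=(x_1-x_2)^{n+1}/(n+1)!$ and (2.3). □

This alone does not imply divergence on $\mathcal B_m(R)$, where derivatives of all orders must be bounded at once. A product construction achieves that.

**Theorem 6.2** *Let $R>0$.*

1. *For each fixed $m$, one has $B_n(m,R)^{1/n}\to q(R/\sqrt2)$. In particular, $B_n(m,R)\to0$ if $R>\sqrt2R_*=0.5255\ldots$.*
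2. *One has*
$$\exp\Big(\Big(\frac23-\frac{3R}4\Big)n-o(n)\Big)\le\sup_mB_n(m,R)\le\Big(\frac4{eR}\Big)^ne^{o(n)}.$$
*In particular, the supremum grows exponentially if $R<8/9$, and tends to zero if $R>4/e$.*

**Proof.** The lower bound in the first part is Lemma 2.1. For the upper bound, repeat the proof of Theorem 4.3 with the $\ell_1$-norm in place of $\|\cdot\|_\pi$. Take $Q=Q_{r/2}$ and a Euclidean neighbourhood of radius $(R-r)/(2\sqrt m)$. The resulting rate is $q(r/\sqrt2)$, and we let $r\uparrow R$.

The upper bound in the second part follows from Theorem 6.1. For the lower bound, let $g(u)=(1-u)e^{u/3}$, so that $g^{(k)}(u)=3^{-k}(1-3k-u)e^{u/3}$. We claim that

$$|g^{(k)}(u)|\le(3/4)^ke^{2u/3}\qquad(u\ge0,\ k\ge0). \tag{6.10}$$

- For $k=0$ this is clear when $u\le1$. When $u\ge1$, use $e^{u/3}\ge e^{4/3}(u-1)/3\ge u-1$.
- For $k=1$, use $(2+u)/3\le e^{(u-1)/3}\le\frac34e^{u/3}$.
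- For $k\ge2$, use $3k-1+u\le(3k-1)e^{u/3}$ and $3k-1\le(9/4)^k$.

Now define
$$f(x):=e^{-2n/3-3Rn/4}\prod_{j=1}^mg(nx_j).$$
By (6.10), $|f|_k\le(3n/4)^ke^{-3Rn/4}\le k!R^{-k}$, so $f\in\mathcal B_m(R)$. On $\Delta_m$,
$$f=e^{-n/3-3Rn/4}\,p,\qquad p(x):=\prod_{j=1}^m(1-nx_j).$$

At the barycentre $x$, with $c=n/m$, one has $p(x)=(1-c)^m$ and
$$L_np(x)=[t^n]\Big(\sum_k\binom ck(1-k)t^k\Big)^m=[t^n]\,(1+t)^n\Big(1-\frac{ct}{1+t}\Big)^m=\sum_{k=0}^n\binom mk(-c)^k.$$
As $m\to\infty$, the error $p(x)-L_np(x)$ therefore tends to $\sum_{k>n}(-n)^k/k!$. This series alternates, and its terms decrease in modulus. Its modulus is thus at least
$$\frac{n^{n+1}}{(n+1)!}\Big(1-\frac n{n+2}\Big)=e^{n-o(n)}.$$
Multiplying by $e^{-n/3-3Rn/4}$ completes the proof. □

## 7 Conclusion

For derivative bounds in the Euclidean norm, the error bound (1.1) can be improved by a factor $(4e)^{n+o(n)}$, and by no more. The constant $4\sqrt2$ in the function class of [8] can be lowered to any number above $R_*$, and to no number below it. Neither limit depends on the dimension. For bounds on partial derivatives, both the error constant and the convergence threshold become worse when the dimension is unbounded.

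Our negative results concern interpolation on the regular grid, and are not hardness results for the optimization problem itself. We have not decided the boundary case $R=R_*$. For the classes $\mathcal B_m(R)$, we have located the dimension-free threshold only within $[8/9,\,4/e]$.
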